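\documentclass[pra,twocolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OC}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Sharp Common Threshold for Gradient and Hessian Methods on Haar-Random Barren Plateaus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a barren plateau the Hessian of a quantum neural network is exponentially small, so measuring it takes exponential precision. This leaves open what the Hessian is worth once that precision has been paid for. We answer this question for $n$-qubit circuits in which $m$ Pauli rotations are separated by Haar-random unitaries unknown to the optimizer, as $m\to\infty$ with $m\le 2^{n/64}$. Suppose the optimizer receives the exact cost, gradient and Hessian at up to $m/\log^8m$ adaptively chosen points, and processes them in any way. We prove that, with high probability, it cannot push the cost below $-(2+o(1))\sqrt{m/2^n}$. Perturbed gradient descent reaches this value, constant included, in $\OC(\log^7m)$ iterations. To leading order the Hessian therefore gives no advantage. For $m\ge n$ the threshold is unchanged when a global minimum of cost $-1$ is planted in the landscape. Derivatives of higher order behave differently. For polynomial $m$, one evaluation of all derivatives up to a large enough constant order, followed by unrestricted classical computation, passes the threshold.
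\end{abstract}

\maketitle

\section{Introduction}

A quantum neural network (QNN) is trained by a classical optimizer, which asks a quantum device for values and derivatives of a cost function. For many architectures the gradient is exponentially small in the number of qubits at almost every point~\cite{mcclean,cerezo}. Such a landscape is called a barren plateau.

Huembeli and Dauphin proposed to leave a barren plateau by using the Hessian to set the learning rate~\cite{huembeli}. Cerezo and Coles then showed that the Hessian and higher derivatives are exponentially small too, so that estimating them needs exponential precision~\cite{cc} (see also~\cite{hw}). Related obstructions are known for gradient-free methods and for general algorithms with noisy access to the cost~\cite{arrasmith,napp,ak,saem}. These arguments rest on the signal being smaller than the noise. They say nothing about an optimizer whose evaluations are accurate enough, and such optimizers do cross some barren plateaus in simulations~\cite{saem}. For noiseless landscapes, one knows where typical local minima lie in certain models~\cite{anschuetz,ak}, and the reach of particular optimizers has been measured numerically~\cite{jamoussi}. Neither kind of result bounds what every second-order method can find.

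Here we give such a bound for QNNs with Haar-random fixed layers, and show that it is tight. Theorem~\ref{thm:hess} states that no optimizer with exact Hessians and at most $m/\log^8m$ iterations gets significantly below $-2\sqrt{m/2^n}$. No continuity, step-size rule or limit on classical computation is assumed. The theorem thus covers the method of Ref.~\cite{huembeli}, Newton and trust-region methods, and the quantum natural gradient~\cite{stokes}. Theorem~\ref{thm:grad} states that a standard first-order method reaches the same value. Theorem~\ref{thm:high} states that derivatives of large order $k$, with unrestricted computation, improve on it by a factor of at least $c\sqrt{\log k}$.

The constant $2$ is the analogue of the threshold energy of spherical spin glasses, where the Hessian becomes marginally stable~\cite{abc}. Subag's Hessian descent~\cite{subag} and low-temperature Langevin dynamics~\cite{sellke} reach that energy in pure models, and our proof of Theorem~\ref{thm:grad} follows their reasoning. The closest hardness result we know is that of Huang and Sellke~\cite{hs}. It applies to spin glass algorithms that are suitably Lipschitz in the disorder, such as smooth iterations run for a bounded number of steps. Theorem~\ref{thm:hess} needs a different argument, since it allows discontinuous algorithms and almost linearly many Hessians. We condition on the information revealed so far, as in Bolthausen's method~\cite{bolthausen}, and control the rest with a concave potential function. A random grouping of the parameters then transfers the bound from a rotation-invariant field to the QNN.

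\section{Preliminaries}

Logarithms are natural. The symbol $c$ denotes a positive constant that may change between lines. Constants may depend on a fixed accuracy $\epsilon\in(0,1)$, and $m$ is taken large.

\subsection{Cost function}

Let $d=2^n$, and let $\sigma_1,\dots,\sigma_m$ and $O$ be traceless Hermitian operators with eigenvalues $\pm1$, for example single-qubit Pauli operators. We consider
\begin{align}
V(\theta)&=U_me^{-i\theta_m\sigma_m/2}U_{m-1}\cdots U_1e^{-i\theta_1\sigma_1/2}U_0,\nonumber\\
C(\theta)&=\langle0|V^\dagger(\theta)OV(\theta)|0\rangle. \label{eq:cost}
\end{align}
In the \emph{random model} the $U_j$ are independent and Haar distributed. This is the ideal form of the deep circuits of Ref.~\cite{mcclean}, and each $\partial_jC$ has variance $\OC(1/d)$.

In the \emph{planted model} we also draw a uniformly random $\theta^*$. Then $U_m$ is Haar distributed subject to $V(\theta^*)|0\rangle$ lying in the $-1$ eigenspace of $O$, so that $\min C=-1$. In this model we always assume $m\ge n$.

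\subsection{Optimizers and the parameter shift rule}

An \emph{optimizer of order $k$} works in rounds. In each round it chooses a point and receives the exact values of $C$ and of all its partial derivatives up to order $k$ there. For $k=2$ it may also receive the Fubini--Study metric of $V(\theta)|0\rangle$. Its choices and its output $\hat\theta$ are arbitrary measurable functions of earlier answers and private randomness. It is not given the $U_j$ or $\theta^*$. By adding one round, we may assume that $\hat\theta$ is the last point queried.

The cost is a trigonometric polynomial of degree one in each angle. Hence all derivatives up to order $k$ follow from its values at points where at most $k$ angles are shifted by $\pm\pi/2$ or $\pi$~\cite{mitarai,cc}. One round therefore amounts to at most $(3m+1)^k$ exact evaluations. The metric follows from the overlaps of the states at these points.

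\subsection{The Gaussian landscape of a barren plateau}

Define the unit vectors
\begin{equation}
\varphi(t)=\big(\cos^2\tfrac t2,\ \sqrt2\cos\tfrac t2\sin\tfrac t2,\ \sin^2\tfrac t2\big)
\end{equation}
and $\Phi(\theta)=\bigotimes_j\varphi(\theta_j)$. Let $G=(G_\alpha)$, $\alpha\in\{0,1,2\}^m$, be a standard Gaussian vector, and put $X(\theta)=G\cdot\Phi(\theta)$. Then $X$ is stationary, with
\begin{equation}\label{eq:cov}
\E X(\theta)X(\theta+\delta)=\prod_j\cos^2\frac{\delta_j}2\le e^{-|\delta|^2/4}
\end{equation}
for $\delta\in[-\pi,\pi]^m$.

Deep QNNs are known to converge to Gaussian processes~\cite{gp}. We need a version of this fact that holds for adaptive, exact evaluations. It is proved in the Appendix.

\begin{lemma}\label{lem:gauss}
Let $m,Q\le d^{1/16}$. Run an optimizer that makes at most $Q$ exact evaluations, once on $-\sqrt d\,C$ and once on $X$. In the second run, let it compute any metric from its own Haar-random $U_j$. In either model, the two records of points and answers have total variation distance $o(1)$, uniformly in the optimizer.
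\end{lemma}

It thus suffices to study the maximization of $X$. We use the following standard facts~\cite{at,agz}.

(i) \emph{Comparison.} If two Gaussian processes have equal means, the one with larger increment variances has the larger expected supremum. For $N$ centered Gaussians at pairwise $L^2$ distance at least $a$, the expected maximum is at least $ca\sqrt{\log N}$.

(ii) \emph{Concentration.} If all variances are at most $v$, the supremum $Y$ satisfies $\E e^{t(Y-\E Y)}\le e^{t^2v/2}$.

(iii) \emph{Uniform bound.} Let a centered Gaussian process be indexed by a subset of the ball of radius $m$ in $\RR^{2m}$. Suppose its variances are at most $v\ge1/m$ and that it is $m^{\OC(1)}$-Lipschitz in $L^2$. By Dudley's bound and (ii), its absolute value is $\OC(\sqrt{vm\log m})$ everywhere, except with probability $e^{-m}$.

(iv) \emph{Wigner matrices.} Let $W$ be a symmetric $m\times m$ matrix with independent centered Gaussian entries, of variance $1$ off the diagonal and $1$ or $2$ on it. Then $\lambda_{\max}(W)\ge(2-\epsilon)\sqrt m$ except with probability $e^{-cm^2}$. For fixed $\kappa>2$, except with probability $e^{-cm}$,
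\begin{equation}\label{eq:wigner}
\kappa\sqrt m-W\succeq c\sqrt m,\qquad \Tr(\kappa\sqrt m-W)^{-1}\le\sqrt m.
\end{equation}
The trace bound holds because the Stieltjes transform of the semicircle law is below $1$ at $\kappa$.

A \emph{GOE matrix of variance $s$} has off-diagonal variance $s$ and diagonal variance $2s$. We also use the fact that, after adaptively chosen orthogonal components of a standard Gaussian vector are revealed, the remainder is still standard Gaussian.

\section{Optimizers that use the Hessian}

Our main result is the following.

\begin{theorem}\label{thm:hess}
Fix $\epsilon>0$ and let $m\to\infty$ with $m\le2^{n/64}$. In the random model, and in the planted model with $m\ge n$, every optimizer of order two with at most $m/\log^8m$ rounds satisfies
\begin{equation}
C(\hat\theta)\ge-(2+\epsilon)\sqrt{m/2^n}
\end{equation}
with probability $1-o(1)$, uniformly in the optimizer.
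\end{theorem}

We first prove the bound for a rotation-invariant field. We then transfer it to a neighborhood of a fixed point of $X$, and finally to the whole landscape. Throughout, $R^2=30\log m$.

\subsection{A rotation-invariant field}

Let $F$ be the centered Gaussian field on $\RR^m$ with covariance $e^{w\cdot w'}$. In any orthonormal coordinates, $F(w)=\sum_\alpha g_\alpha w^\alpha/\sqrt{\alpha!}$ with independent standard Gaussians $g_\alpha$.

A \emph{subspace strategy} picks orthonormal vectors $e_1,\dots,e_D$ one at a time. Before picking $e_{j+1}$ it is shown $F$, $\nabla F$ and $\nabla^2F$ at \emph{every} point of $S_j={\rm span}(e_1,\dots,e_j)$, where $S_0=\{0\}$.

\begin{proposition}\label{prop:iso}
Let $D\le3m/\log^4m$. For any subspace strategy, except with probability $e^{-cm/\log^2m}$,
\begin{equation}
F(x)\le(2+\epsilon)\sqrt m\,e^{|x|^2/2}
\end{equation}
for all $x\in S_D$ with $|x|\le R$.
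\end{proposition}

The proof rests on the next lemma. It says that a fresh random quadratic term, penalized at the right rate, hardly raises the maximum of a concave function. The linearization in its proof is the one commonly used to bound the top eigenvalue of a Gaussian matrix~\cite{ds}.

\begin{lemma}\label{lem:step}
Let $A\succ0$, $|w_*|,|p|\le R$, and $\mu\ge s\,\Tr A^{-1}$. Let $\xi\sim N(0,s'I)$, and let $W$ be an independent GOE matrix of variance $s$. Writing $z=w-p$, define
\begin{align}
Y=\max_{|w|\le R}\Big[&-\tfrac12(w-w_*)^TA(w-w_*)\nonumber\\
&+\xi\cdot z+\tfrac12z^TWz-\tfrac12\mu|z|^2\Big].
\end{align}
Then
\begin{align}
\E Y\le{}&\tfrac12s'\,\Tr A^{-1}+4R^2\sqrt s\nonumber\\
&+\big(2R\sqrt{ss'}+3R^2s\big)\|A^{-1}\|_F.
\end{align}
\end{lemma}

\begin{proof}
Let $\gamma$ be an independent standard Gaussian vector. Between $z$ and $z'$, the increment variance of $\sqrt s\,|z|\,\gamma\cdot z$ exceeds that of $\frac12z^TWz$ by
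\[
\tfrac s2\big(|z|^2-|z'|^2\big)^2+s\big(|z||z'|-z\cdot z'\big)^2\ge0 .
\]
By (i), replacing the second process by the first can only increase $\E Y$.

Put $\omega=\xi+\sqrt s|z|\gamma$ and $b=w_*-p$. Completing the square in $w-w_*$, the new bracket is at most
\begin{align*}
&\omega\cdot b+\tfrac12\omega^TA^{-1}\omega-\tfrac12\mu|z|^2\\
&\le\xi\cdot b+\tfrac12\xi^TA^{-1}\xi+\sqrt s|z|\,\big(\gamma\cdot b+\xi^TA^{-1}\gamma\big)\\
&\quad+\tfrac s2|z|^2\big(\gamma^TA^{-1}\gamma-\Tr A^{-1}\big).
\end{align*}
Here $|z|,|b|\le2R$. The three random factors that multiply powers of $|z|$ have $L^2$ norms $|b|$, $\sqrt{s'}\|A^{-1}\|_F$ and $\sqrt2\|A^{-1}\|_F$. Taking expectations gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
Fix $a\in\RR^D$ with $|a|\le R$. Put
\[
x_j=\sum_{i\le j}a_ie_i,\qquad q_j=|x_j|^2,\qquad x=x_D,\qquad q=q_D,
\]
and $q_{-1}=-\infty$. The $q_j$ are deterministic, and $|x-x_j|^2=q-q_j$. We first bound $F(x)$ for this one $a$.

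\emph{Step 1: the information gained at each step.} Let $F_j$ be the part of the power series of $F$ that has degree at most two in the coordinates orthogonal to $S_j$, and let $F_{-1}=0$. The data shown on $S_j$ are equivalent to $F_j$. The $F_j$ correspond to projections of the coefficient vector onto increasing subspaces. Hence, given the data on $S_{j-1}$, the remainder $F-F_{j-1}$ has the law it would have for a fixed subspace.

The point $x_j$ is determined by those data. For $j\ge1$ and $z\perp S_j$, the field $(F-F_{j-1})(x_j+z)$ has conditional covariance
\[
e^{q_{j-1}}\sum_{i\ge3}(a_j^2+z\cdot z')^i/i!\,.
\]
Its part of degree at most two in $z$ is $(F_j-F_{j-1})(x_j+z)$. Expanding in $z\cdot z'$ gives
\begin{equation}\label{eq:innov}
(F_j-F_{j-1})(x_j+z)=\zeta_j+\xi_j\cdot z+\tfrac12z^TW_jz .
\end{equation}
Here $\zeta_j$, $\xi_j$ and $W_j$ are a conditionally independent Gaussian scalar, isotropic Gaussian vector and GOE matrix. Their variances are
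\begin{equation}\label{eq:vars}
\int_{q_{j-1}}^{q_j}e^r\frac{(q_j-r)^i}{i!}\,dr\qquad\text{for }i=2,1,0,
\end{equation}
respectively. These formulas also hold for $j=0$, where all three variances equal $1$.

Using auxiliary randomness, extend $\xi_j$ and $W_j$ from $S_j^\perp$ to $\RR^m$. Each triple is then independent of the past. Since $F(x)=F_D(x)$, we obtain $F(x)$ by summing Eq.~\eqref{eq:innov} over $j$ with $z=x-x_j$.

\emph{Step 2: splitting into small pieces.} Let $\rho$ be a large constant, fixed below. Choose
\[
-\rho=r_0<r_1<\dots<r_N=q
\]
to include every $q_j$ with $j\ge0$, with gaps at most $\epsilon$ and $N=\OC(D+R^2)$. Let $I_0=(-\infty,r_0]$ and $I_l=(r_{l-1},r_l]$. Let $j(l)$ be the index with $I_l\subseteq(q_{j-1},q_j]$, and put $p_l=x_{j(l)}$.

With further auxiliary randomness, split each $W_j$ and $\xi_j$ into independent Gaussian pieces $W^{(l)}$ and $\xi^{(l)}$, where $j(l)=j$, of variances
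\[
s_l=\int_{I_l}e^rdr,\qquad s_l'=\int_{I_l}e^r(q_{j(l)}-r)\,dr .
\]
Reveal the pieces in the order of $l$. Then $p_l$ is known before piece $l$ is drawn, and that piece is independent of the past.

\emph{Step 3: the potential.} Put $\kappa=2e^{\epsilon/2}$ and
\[
\mu_l=\frac\kappa2\sqrt m\int_{I_l}e^{r/2}dr .
\]
With $z_i=w-p_i$, define
\begin{equation}
h_l(w)=\sum_{i\le l}\Big[\xi^{(i)}\cdot z_i+\tfrac12z_i^TW^{(i)}z_i-\tfrac12\mu_i|z_i|^2\Big]
\end{equation}
and $M_l=\max_{|w|\le R}h_l(w)$. Step 1 gives
\begin{equation}\label{eq:decomp}
F(x)\le\sum_j\zeta_j+M_N+\frac12\sum_{l=0}^N\mu_l\,(q-q_{j(l)}).
\end{equation}

The Hessian of $h_l$ is $-A_l$, where
\[
A_l=\kappa\sqrt m\,e^{r_l/2}-\sum_{i\le l}W^{(i)} .
\]
The sum is a GOE matrix of variance $e^{r_l}$. Call $l$ \emph{good} if
\[
A_l\succeq c\sqrt m\,e^{r_l/2},\qquad \Tr A_l^{-1}\le\sqrt m\,e^{-r_l/2}.
\]
By Eq.~\eqref{eq:wigner}, all $l$ are good except with probability $(N+1)e^{-cm}$.

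We have $p_0=0$ and $s_0'=(1+\rho)e^{-\rho}$. Except with probability $e^{-cm}$,
\[
M_0\le\tfrac12\,\xi^{(0)T}A_0^{-1}\xi^{(0)}=\OC\big((1+\rho)e^{-\rho/2}\sqrt m\big).
\]
Fix $\rho$ so that this is at most $\epsilon\sqrt m$.

Suppose $l-1$ is good, and let $w_*$ maximize $h_{l-1}$ on the ball. First-order optimality gives, for $|w|\le R$,
\[
h_{l-1}(w)\le M_{l-1}-\tfrac12(w-w_*)^TA_{l-1}(w-w_*).
\]
Hence $M_l\le M_{l-1}+Y_l$, where $Y_l$ has the form in Lemma~\ref{lem:step}. The hypothesis of that lemma holds because $e^{r-r_{l-1}/2}\le\frac\kappa2e^{r/2}$ on $I_l$, which gives $s_l\Tr A_{l-1}^{-1}\le\mu_l$.

We also have $s'_l\le2R^2s_l$, $s_l\le2e^{r_{l-1}}$ and $\|A_{l-1}^{-1}\|_F=\OC(e^{-r_{l-1}/2})$. Therefore
\begin{equation}\label{eq:drift}
\E[Y_l\,|\,\text{past}]\le\frac\kappa4\sqrt m\int_{I_l}e^{r/2}(q_{j(l)}-r)\,dr+\OC(R^2\sqrt{s_l}).
\end{equation}
If $l-1$ is not good, set $Y_l=0$. By Cauchy--Schwarz, the error terms in Eq.~\eqref{eq:drift} sum to $\OC(R^2\sqrt{Ne^q})=o(\sqrt m\,e^{q/2})$.

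By (ii), $Y_l$ is conditionally sub-Gaussian with variance proxy $\OC(R^4s_l)$. These proxies sum to $\OC(R^4e^q)$. So $\sum_lY_l$ exceeds the sum of its conditional means by $\epsilon\sqrt m\,e^{q/2}$ with probability at most $e^{-cm/R^4}$. The Gaussian $\sum_j\zeta_j$ has variance at most $e^q$, and obeys the same bound.

Now add the main term of Eq.~\eqref{eq:drift} to the last term of Eq.~\eqref{eq:decomp}. The numbers $q_{j(l)}$ cancel, and the total is at most
\begin{equation}\label{eq:two}
\frac\kappa4\sqrt m\int_{-\infty}^qe^{r/2}(q-r)\,dr=\kappa\sqrt m\,e^{q/2}.
\end{equation}
Thus $F(x)\le(\kappa+4\epsilon)\sqrt m\,e^{q/2}$ except with probability $e^{-cm/\log^2m}$.

\emph{Step 4: all coefficient vectors.} By (iii), $|\nabla F|\le m^{\OC(1)}$ on the ball, except with probability $e^{-m}$. It is therefore enough to treat a net of vectors $a$ of mesh $m^{-\OC(1)}$. Such a net has $e^{\OC(D\log m)}=e^{\OC(m/\log^3m)}$ elements. A union bound and a rescaling of $\epsilon$ finish the proof.
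\end{proof}

The cancellation in Eq.~\eqref{eq:two} explains why the threshold does not depend on the step sizes. A long step gives up the chance to adapt to the changing Hessian. In the bound, it is repaid exactly by the fresh gradient found on arrival.

\subsection{A neighborhood of a fixed point}

The landscape $X$ is only approximately rotation invariant, even at short distances. An optimizer with exact answers could in principle exploit the difference. We rule this out by an exact simulation. Let $\nu=\log^{-2}m$ and
\[
\mathcal N=\{\delta\in\RR^m:\ |\delta|\le R,\ |\delta|_\infty\le\nu\}.
\]

\begin{proposition}\label{prop:local}
Fix a point $\theta^0$. Run any optimizer of order two on $X$ for at most $m/\log^8m+1$ rounds, with $\hat\theta$ its last query. Then
\[
\Pr\big[\hat\theta\in\theta^0+\mathcal N,\ X(\hat\theta)>(2+\epsilon)\sqrt m\big]\le e^{-cm/\log^2m}.
\]
\end{proposition}

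\begin{proof}
By stationarity, take $\theta^0=0$. Fix a partition of the coordinates into $B=\lceil\log^4m\rceil$ blocks. Let $\mathcal M$ be the set of $\alpha\in\{0,1\}^m$ with at most one nonzero entry in each block. Define $F$ by taking $g_\alpha=G_\alpha$ for $\alpha\in\mathcal M$, and drawing the other $g_\alpha$ independently of $G$.

\emph{Simulation.} The $G_\alpha$ with $\alpha\notin\mathcal M$ are independent of $F$. A subspace strategy may therefore hold them as private randomness.

For a block $b$, let $c_b(\theta)=\prod_{i\in b}\cos^2(\theta_i/2)$. Let $\ell_b(\theta)\in\RR^m$ be supported on $b$, with entries
\[
\sqrt2\cos\tfrac{\theta_i}2\sin\tfrac{\theta_i}2\prod_{i'\in b\setminus\{i\}}\cos^2\tfrac{\theta_{i'}}2 .
\]
Writing $\partial_v$ for a directional derivative, we have
\begin{equation}\label{eq:blocks}
\sum_{\alpha\in\mathcal M}G_\alpha\Phi_\alpha(\theta)=\sum_{J\subseteq[B]}\prod_{b\notin J}c_b\,\Big(\prod_{b\in J}\partial_{\ell_b}\Big)F(0).
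\end{equation}

When the optimizer queries $\theta$, the strategy adds the $B$ vectors $\ell_b(\theta)$ to its subspace $S$. Differentiating Eq.~\eqref{eq:blocks} at most twice in $\theta$ replaces at most two of these directions by other vectors. Every resulting term is a derivative of $F$ at $0$ with at most two directions outside $S$. Such derivatives are determined by $F$, $\nabla F$ and $\nabla^2F$ on $S$. The strategy can thus answer every query exactly, using $D\le3m/\log^4m$ dimensions.

\emph{Comparison of values.} For $\theta\in\mathcal N$, set $y_i=\sqrt2\tan(\theta_i/2)$. Then $|y|\le R$, $|y|_\infty\le\nu$, and
\[
X(\theta)=P(y)\Big/\prod_i(1+y_i^2/2),
\]
where $P(y)=G\cdot\bigotimes_i(1,y_i,y_i^2/2)$. Let $y^{(b)}$ be the restriction of $y$ to block $b$. It is proportional to $\ell_b(\theta)$. So if $\hat\theta\in\mathcal N$, its vector $y$ lies in the final subspace.

Call $y$ \emph{balanced} if $\sum_b|y^{(b)}|^4\le\beta$, where $\beta=2(\nu^2R^2+R^4/B)=\OC(\log^{-2}m)$. The fields $P$ and $F$ share the part indexed by $\mathcal M$, whose variance at a balanced point is
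\[
\prod_b(1+|y^{(b)}|^2)\ge e^{|y|^2-\beta/2}.
\]
Their remaining parts are independent, and each field has variance at most $e^{|y|^2}$. Hence $e^{-|y|^2/2}(P-F)(y)$ has variance at most $\beta$.

By (iii), this difference is $\OC(\sqrt{\beta m\log m})=o(\sqrt m)$ at all balanced points with $|y|\le R$, except with probability $e^{-m}$. At these points we also have $\prod_i(1+y_i^2/2)\ge e^{|y|^2/2-\beta}$. Proposition~\ref{prop:iso}, applied with $\epsilon/2$, now gives the claimed bound for the event in which the output is also balanced.

\emph{Removing the balance condition.} Assign each coordinate to a uniformly random block, independently of $X$ and of the optimizer. For any fixed $y$ as above,
\[
\E\sum_b|y^{(b)}|^4\le\nu^2R^2+R^4/B=\beta/2 .
\]
So $y$ is balanced with probability at least $1/2$. Averaging over partitions removes the condition at the price of a factor of two.
\end{proof}

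\subsection{The whole landscape}

The optimizer may travel far from its starting point. We show that its output is close to one of a few points that were determined before anything useful was learned about the output.

\begin{proof}[Proof of Theorem~\ref{thm:hess}]
The optimizer makes at most $m^4\le d^{1/16}$ evaluations. By Lemma~\ref{lem:gauss}, we may run it on $X$ and fix its private randomness. Let it query $\theta^1,\dots,\theta^T=\hat\theta$.

Let $\Pi_t$ project onto the span of $\Phi$ and its first and second derivatives at $\theta^1,\dots,\theta^t$, with $\Pi_0=0$. Then $\Pi_t$ has rank at most $m^3$, and is determined by the first $t-1$ answers. Define
\[
\mathcal A_t=\{\theta:\ |\Pi_t\Phi(\theta)|^2\ge m^{-3}\}.
\]

Suppose $\mathcal A_t$ contained $2m^6+1$ points at pairwise distance more than $R$ on the torus. By Eq.~\eqref{eq:cov}, the Gram matrix of their vectors $\Phi$ would have norm at most $1+2m^6e^{-R^2/4}\le2$. The values $|\Pi_t\Phi|^2$ would then sum to at most $2m^3$, which contradicts the definition of $\mathcal A_t$. So $\mathcal A_t$ is covered by $2m^6$ balls of radius $R$.

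In each ball, round the displacement from the center toward zero, to the grid $\nu\mathbb Z^m$. The rounded vector has at most $R^2/\nu^2$ nonzero entries, and the remainder lies in $\mathcal N$. Thus $\mathcal A_t$ is covered by $e^{\OC(\log^6m)}$ translates of $\mathcal N$. They are determined by the first $t-1$ answers.

Let $G'$ be an independent copy of $G$, and put
\[
G^t=(1-\Pi_{t-1})G+\Pi_{t-1}G',\qquad X^t=G^t\cdot\Phi .
\]
Given the first $t-1$ answers, $X^t$ is a fresh copy of $X$. Moreover, the rest of the run can be simulated by a $T$-round optimizer for $X^t$. That optimizer first queries $\theta^1,\dots,\theta^{t-1}$, which reveals $\Pi_{t-1}G'$. It then knows the whole function $X-X^t=\Pi_{t-1}(G-G')\cdot\Phi$, and can convert answers about $X^t$ into answers about $X$.

Apply Proposition~\ref{prop:local} conditionally to each $t$ and each translate. A union bound shows that, with probability $1-o(1)$,
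\[
X^t(\hat\theta)\le(2+\epsilon)\sqrt m\quad\text{for every $t$ with }\hat\theta\in\mathcal A_t .
\]

We have $\hat\theta\in\mathcal A_T$. Let $\tau$ be the first $t$ with $\hat\theta\in\mathcal A_t$, so that $|\Pi_{\tau-1}\Phi(\hat\theta)|<m^{-3/2}$. Each of $|\Pi_TG|^2$ and $|\Pi_TG'|^2$ is a sum of at most $m^3$ squares of independent standard Gaussians. With probability $1-o(1)$, both are at most $4m^3$, and then $|X(\hat\theta)-X^\tau(\hat\theta)|\le4$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\section{Optimizers that use only the gradient}

We now show that the threshold is attained without any Hessian. Perturbed gradient descent is gradient descent with occasional small random kicks.

We use Theorem~3 of Jin \emph{et al.}~\cite{jin}. Let $f$ be a function on $\RR^m$ with an $L_1$-Lipschitz gradient, an $L_2$-Lipschitz Hessian and range at most $\Delta$, and let $\eta\le L_1^2/L_2$. With probability $1-\delta$, the method finds a point with $|\nabla f|\le\eta$ and $\nabla^2f\succeq-\sqrt{L_2\eta}$. It takes
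\[
\OC\Big(\frac{L_1\Delta}{\eta^2}\log^4\frac{mL_1\Delta}{\eta^2\delta}\Big)
\]
iterations.

\begin{theorem}\label{thm:grad}
Under the assumptions of Theorem~\ref{thm:hess} on the circuit, perturbed gradient descent with $\OC(\log^7m)$ exact gradient rounds finds a point with
\begin{equation}
C(\hat\theta)\le-(2-\epsilon)\sqrt{m/2^n}
\end{equation}
with probability $1-o(1)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gauss}, we may work with $X$. Its spectral measure is the law of a vector $\omega$ with independent, symmetric entries in $\{0,\pm1\}$. For a unit vector $v$ and fixed $i$, the variance of $\partial_v^iX$ is therefore $\E(\omega\cdot v)^{2i}=\OC(1)$. By (iii), $X$ and its derivative tensors up to order three have norm $\OC(\sqrt{m\log m})$ everywhere, with probability $1-o(1)$.

Let $\mathbf e_i$ denote the $i$th standard basis vector. At $\theta=0$ we have
\[
2\partial_i\partial_jX=G_{\mathbf e_i+\mathbf e_j}\ \ (i\ne j),\qquad 2\partial_i^2X=G_{2\mathbf e_i}-X .
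\]
By stationarity, $2\nabla^2X(\theta)+X(\theta)I$ is a Wigner matrix as in (iv) for every fixed $\theta$.

Take a net of mesh $1/m$ on the torus. It has $e^{\OC(m\log m)}$ points, while the lower bound in (iv) fails with probability only $e^{-cm^2}$. Together with the derivative bounds, this gives, with probability $1-o(1)$ and for all $\theta$,
\begin{equation}\label{eq:marginal}
X(\theta)\ge(2-\epsilon/2)\sqrt m-2\lambda_{\max}\big(\nabla^2X(\theta)\big).
\end{equation}

Apply the cited theorem to $f=-X/\sqrt m$, with $L_1,L_2,\Delta$ equal to a large multiple of $\sqrt{\log m}$, $\eta=1/\log m$ and $\delta=1/m$. After $\OC(\log^7m)$ iterations it returns a point with $\lambda_{\max}(\nabla^2X)\le o(\sqrt m)$. Equation~\eqref{eq:marginal} then gives the claim.
\end{proof}

Combining the two theorems yields the following.

\begin{corollary}
In either model, with $m\to\infty$ and $m\le2^{n/64}$, perturbed gradient descent ends at cost $-(2+o(1))\sqrt{m/2^n}$ with probability $1-o(1)$. To leading order, this is optimal among all optimizers of order two with at most $m/\log^8m$ rounds.
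\end{corollary}

\section{Higher order partial derivatives}

The threshold is neither the bottom of the landscape nor a barrier for derivatives of every order.

\begin{theorem}\label{thm:high}
There are absolute constants $c,k_0>0$ with the following property. Let $m\to\infty$, $k_0\le k\le m$ and $(3m+1)^k\le2^{n/32}$. In the random model, and in the planted model with $m\ge n$, there is an optimizer of order $k$ that uses one round and unrestricted classical computation, and achieves
\begin{equation}
C(\hat\theta)\le-c\sqrt{m\log k/2^n}
\end{equation}
with probability $1-o(1)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gauss}, we may work with $X$. The derivatives up to order $k$ at $0$ determine the Taylor coefficients of $P$ up to that order. Hence they determine every $G_\alpha$ with $\sum_i\alpha_i\le k$. Write $X=X_\le+X_>$ for the corresponding independent parts.

Let $K=\lfloor\sqrt k/10\rfloor$. A greedy choice gives a set $\Lambda\subset m^{-1/2}\{1,\dots,K\}^m$ of at least $(K/4)^{m/2}$ points, any two of which differ in at least $m/2$ coordinates. By Eq.~\eqref{eq:cov}, the increments of $X$ on $\Lambda$ have variance at least $2(1-e^{-1/8})>0.23$.

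The weights $\Phi_\alpha(\theta)^2$ form a probability distribution on $\alpha$. Under it, $\sum_i\alpha_i$ has mean at most $|\theta|^2/2\le K^2/2$. By Markov's inequality, $X_>$ has variance at most $1/200$ on $\Lambda$. So the increments of $X_\le$ have variance at least $0.2$.

By (i) and (ii), $\max_\Lambda X_\le\ge c\sqrt{m\log k}$ with probability $1-o(1)$. Let $\hat\theta$ be the maximizer. It is independent of $X_>$, so $X_>(\hat\theta)$ is a centered Gaussian of conditional variance at most one, which is negligible.
\end{proof}

For $m$ polynomial in $n$, a large constant $k$ therefore passes the threshold. For $n\le m\le n^{\OC(1)}$ we may also take $k$ of order $n/\log m$. This shows that, even in the random model, the optimizers of Theorem~\ref{thm:hess} reach only a fraction $\OC(1/\sqrt{\log m})$ of the optimal descent.

\section{Discussion}

Reference~\cite{cc} showed that Hessian information on a barren plateau is expensive. For circuits with Haar-random layers, we have shown that it also brings no leading-order gain when it is free. An optimizer with $m/\log^8m$ exact Hessians ends no lower than one with polylogarithmically many gradients. This remains true in the planted model, where the common threshold is exponentially far from a perfect solution for polynomial $m$.

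The restrictions in our theorems should be kept in mind. The fixed layers are Haar random, and we do not prove the threshold for polynomial-size circuits. The optimizer sees the circuit only through its answers. Some polynomial limit on the number of rounds is also necessary, because $(3m+1)^{k}$ cost evaluations suffice to run the optimizer of Theorem~\ref{thm:high}. We do not know the largest number of rounds for which Theorem~\ref{thm:hess} holds.

Two further questions remain. The first is to find the smallest derivative order that passes the threshold. Our results place it between three and an absolute constant. The second is whether high orders can help with only polynomial classical computation, since the optimizer of Theorem~\ref{thm:high} searches an exponentially large set.

\appendix

\section{Proof of Lemma~\ref{lem:gauss}}

Let $u(\theta)=\bigotimes_j(\cos\frac{\theta_j}2,\sin\frac{\theta_j}2)$. Let $\Gamma$ be a $2^m\times2^m$ matrix from the Gaussian unitary ensemble (GUE), with $\E|\Gamma_{ab}|^2=1$. Then $u^\dagger\Gamma u$ has covariance~\eqref{eq:cov}, so we may take $X=u^\dagger\Gamma u$.

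Define linear maps by $L_0(1)=U_0|0\rangle$ and
\[
L_j\big(w\otimes(a,b)\big)=U_j(a-ib\sigma_j)L_{j-1}w .
\]
With $L=U_m^\dagger L_m$, we have $V(\theta)|0\rangle=U_mLu(\theta)$.

\emph{Sampling the unitaries.} For each $j$, draw in advance a Haar-random frame of $Q+1$ orthonormal vectors. Let $U_j$ send the Gram--Schmidt vectors of its successive inputs to the vectors of this frame. This reproduces the Haar law for adaptively chosen inputs.

In the planted model, treat $\theta^*$ as an initial hidden evaluation. The first vector of the last frame is then uniform in the $-1$ eigenspace of $O$, and the others are Haar random in its orthogonal complement.

Put $\gamma=d^{-3/8}$. Each matrix element of $\sigma_{j+1}$ in frame $j$ has mean square at most $2/d$. Except with probability $\OC(mQ^2d^{-1/4})=o(1)$, all these compressions, for $j<m$, have norm at most $\gamma$. Fix such frames.

Let $E_j$ be the span of the first $j$ tensor factors of $u$ at the evaluated points. Then $E_j\subseteq E_{j-1}\otimes\mathbb C^2$. For $w=w_0\otimes(1,0)+w_1\otimes(0,1)\in E_j$,
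\begin{align*}
|L_jw|^2&=|L_{j-1}w_0-i\sigma_jL_{j-1}w_1|^2\\
&\in(1\pm\gamma)\big(|L_{j-1}w_0|^2+|L_{j-1}w_1|^2\big).
\end{align*}
By induction, $L$ preserves inner products of unit vectors in $E_m$ up to $2m\gamma$. This holds however close together the evaluated points are.

\emph{The observable.} Let $Y$ be the compression of $-\sqrt d\,O$ to the first $Q$ vectors of the last frame, omitting the planted vector if there is one. It belongs to the Jacobi ensemble~\cite{collins}. On $\|Y\|<\sqrt d$, its density is proportional to
\[
\det(1-Y^2/d)^{d/2-Q-\iota}\det(1-Y/\sqrt d)^{\iota},
\]
where $\iota=1$ in the planted model and $\iota=0$ otherwise. The ratio of this expression to the GUE weight $e^{-\Tr Y^2/2}$ lies between
\[
1-\frac{4\Tr Y^4}d-\frac{\|Y\|_1}{\sqrt d}\quad\text{and}\quad e^{(Q+1)\Tr Y^2/d+\|Y\|_1/\sqrt d}.
\]
Taking GUE expectations shows that $Y$ is within total variation distance $\OC(Q^3/\sqrt d)$ of a GUE matrix. We replace it by one.

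\emph{Comparing the two runs.} Let $b_1,b_2,\dots$ be the Gram--Schmidt basis of the vectors $u(\theta)$ evaluated by the optimizer. In the run on $X$, the answers are functions of the growing matrix $(b_s^\dagger\Gamma b_t)$. Each new column of this matrix, on and above the diagonal, is a fresh GUE column. In the run on $-\sqrt d\,C$, the answers are the same functions of
\begin{equation}
Y'=Z^\dagger YZ+\sqrt d\,vv^\dagger .
\end{equation}
Here $v=0$ in the random model, and $v_t=\langle Lb_t|Lu(\theta^*)\rangle$ in the planted model. The matrix $Z$ is upper triangular with positive diagonal, and
\[
Z^\dagger Z+vv^\dagger=\big(\langle Lb_s|Lb_t\rangle\big)_{s,t}.
\]
Given $\theta^*$ and the fixed frames, $v_t$ and column $t$ of $Z$ are determined by the earlier columns of $Y'$.

In the planted model, stop both runs just before the projection of $u(\theta^*)$ onto the span of the $b_t$ exceeds $\gamma$ in norm. In the run on $X$, this span is independent of $\theta^*$, and $\E\,u(\theta^*)u(\theta^*)^\dagger=2^{-m}I$. Since $m\ge n$, that run stops with probability at most $Q2^{-m}/\gamma^2=o(1)$.

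Until stopping, $|v|=\OC(m\gamma)$ and $\|Z^\dagger Z-I\|=\OC(m\gamma)$. Hence $\|Z^\dagger-Z^{-1}\|=\OC(m\gamma)$. The matrices $Z^\dagger$ and $Z^{-1}$ are triangular on opposite sides, so every entry of $Z-I$ is $\OC(m\gamma)$. Thus $\|Z-I\|\le\eta$ with $\eta=\OC(Qm\gamma)$.

Given the earlier columns, column $t$ of $Y'$ is an affine function of column $t$ of $Y$. Its linear part is within $\OC(\eta)$ of the identity. Its constant part has norm $\OC(\eta\|Y\|+\sqrt d\,|v||v_t|)$. We have $\E\|Y\|^2\le Q^2$. The formula for the relative entropy of Gaussians and the chain rule therefore bound the relative entropy between the stopped runs by
\[
\OC\big(Q^3\eta^2+d\,m^4\gamma^4\big)=o(1).
\]
Pinsker's inequality completes the proof. Any metric is computed from $U_0,\dots,U_{m-1}$ in the same way in both runs. \qed

\end{document}
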